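# Sampling for Equi-Height Histograms: What is the least that suffices in the worst case?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri, Motwani and Narasayya showed that $4k\ln(2n/\gamma)/f^2$ random tuples suffice to build, with probability $1-\gamma$, a $k$-bucket histogram of $n$ distinct values in which every bucket has relative error at most $f$. We determine the worst-case cost of this task. For record-level access to unbounded integer values, we give an explicit algorithm that is *exactly minimax* for every $n$, $k$ and $r$, among all adaptive randomized algorithms that read at most $r$ tuples. It is optimal for all Schur-convex error metrics at once, including the max, average and variance errors. For a table stored in $N$ disk blocks of equal size, we show that the number of block reads required is $(1+o(1))\rho$, where $\rho$ is explicit and lies within a factor $(1+f/3)^2$ of
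$$\left(\frac1N+\frac{f^2}{2k\ln(2k/\gamma)}\right)^{-1}.$$
The $o(1)$ term vanishes as $k$ and $N/k$ grow, uniformly over the block size, $\gamma\le 1/2$ and $k/n\le f\le1$. The upper bound holds for every layout of tuples in blocks, and the lower bound holds even when all values lie in $\{1,\dots,n^2\}$.

## 1 Introduction

A query optimizer summarizes a column by an equi-height histogram, which on a large table is built from a sample. Chaudhuri, Motwani and Narasayya [3] argued that such a histogram should be accurate in every bucket. Their main result (Theorem 4 and Corollary 1 of [3]) is that
$$r\ \ge\ \frac{4k\ln(2n/\gamma)}{f^2}\tag{1}$$
random tuples put all $k$ bucket sizes within $fn/k$ of $n/k$, with probability at least $1-\gamma$.

A sufficient sample size does not tell us the least sufficient one. Finding the latter raises three difficulties:

- An algorithm may probe adaptively and place separators at values it has never seen.
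- For realistic parameters the sample is a large fraction of the table.
- Tuples are read in disk blocks, whose contents may be arbitrarily correlated.

For tables of distinct values, our contributions are the following.

(a) We give a record-level algorithm that no algorithm with the same bound on its reads can beat in the worst case over integer tables (Theorem 1). The statement has no asymptotics and no constant factors.

(b) We replace (1) by a smaller bound $\rho$ that accounts for the finite size of the table (Theorem 2).

(c) We show that, up to lower-order terms, the same bound holds for block-level sampling under every layout, with the number of blocks in place of the number of tuples (Theorem 3).

(d) We prove a lower bound for all algorithms and block sizes. It matches $\rho$, including the leading constant, when $k$ and $N/k$ are large and $\gamma\le1/2$ (Theorem 4).

Section 2 sets up the model. Sections 3 and 4 treat record-level and block-level sampling, and Section 5 treats duplicates. All proofs are in the appendix.

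### 1.1 Related Work

Gibbons, Matias and Poosala [4] gave a distribution-independent bound for the variance error, which [3] strengthened to (1). The same problem arises in choosing splitters for sample sort. There $O(k\log n/f^2)$ samples suffice [1, 6], and the form $O(k\log k/f^2)$ is also known (see [16]). Yang, Harsh and Solomonik [16] prove an $\Omega(k\log k)$ lower bound for one-round comparison-based algorithms at constant imbalance, in a model that also reveals the ranks of sampled keys. That the mass between order statistics is distribution-free goes back to Wilks [15].

The closest work to Theorem 1 is that of Malinovsky and Rinott [10]. They study best invariant and minimax strategies, within several classes, for a single quantile of a finite population. We optimize $k-1$ separators jointly over all algorithms. Our proof adapts two known ideas. One is the use of Ramsey's theorem to make numerical values useless, due to Moran, Snir and Manber [11]; see [5] for randomized algorithms. The other is the preservation of Schur-convexity under convolution families, due to Proschan and Sethuraman [13].

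For block-level sampling, [3] and Chaudhuri, Das and Srivastava [2] propose adaptive methods. Narayanan, Rozhoň, Tětek and Thorup [12] give nearly instance-optimal algorithms for frequencies, quantiles and distribution functions under additive error. These works aim to exploit favorable layouts. Ours is complementary and determines the cost of the worst layout.

## 2 Histograms and Error Metrics

### 2.1 Approximate Histograms

A *table* is a sequence of $n$ distinct integers. For $2\le k\le n$, a *$k$-histogram* is given by separators $s_1\le\dots\le s_{k-1}$ in $\mathbb Z\cup\{\pm\infty\}$. Put $s_0=-\infty$ and $s_k=+\infty$. The size $n_j$ of bucket $j$ is the number of table values in $(s_{j-1},s_j]$. The *max error* of [3] is
$$\Delta_{\max}=\max_j|n_j-n/k|.$$
The average error $\Delta_{\rm avg}$ and variance error $\Delta_{\rm var}$ are the mean and the root mean square of the same $k$ deviations.

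An *algorithm* knows all parameters, reads positions of the table, and outputs separators. It may be randomized and adaptive, and its computation is unrestricted.

### 2.2 A Class of Error Metrics

**Definition 1** *A real function $\varphi$ of $k$ nonnegative integers is* Schur-convex *if it is symmetric and, whenever two arguments vary with their sum fixed, it is a nondecreasing function of their absolute difference.*

The three errors above and the largest bucket size are Schur-convex, as is any nondecreasing function of one of them. In particular, the probability that $\Delta_{\max}>\delta$ is the expectation of a Schur-convex function.

## 3 Record-Level Sampling

### 3.1 The Balanced Algorithm

Draw $r$ tuples uniformly without replacement and sort them as $x_1<\dots<x_r$. The unread values fall into $r+1$ possibly empty *gaps*. The sorted table is therefore a sequence of $2r+1$ *items*
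$$G_0,\ x_1,\ G_1,\ x_2,\ \dots,\ x_r,\ G_r .$$
A separator can be placed after any item without knowing the gaps. We use $x_i$ to cut after item $2i$, and $x_i-1$ to cut after item $2i-1$. We use $-\infty$ and $+\infty$ at the two ends.

**Definition 2** *A* cut rule *is a vector of integers $0\le t_1\le\dots\le t_{k-1}\le 2r+1$. It places separator $j$ after item $t_j$. The algorithm* $\mathrm{Balanced}(r)$ *uses $t_j=\lfloor j(2r+1)/k\rfloor$.*

Under a cut rule, the distribution of the bucket sizes is the same on every table. When $k$ divides $r$, the balanced rule is the familiar one that takes every $(r/k)$-th sample value.

**Theorem 1** *Let $1\le r\le n$, let $\varphi$ be Schur-convex, and let $A$ be any algorithm that reads at most $r$ tuples. Then*
$$\sup_{\text{tables}}\ \mathbb E_A\,\varphi(n_1,\dots,n_k)\ \ge\ \mathbb E_{\mathrm{Balanced}(r)}\,\varphi(n_1,\dots,n_k).$$

The optimal failure probability now has an exact formula. Say that a bucket has *type* $(a,c)$ if it consists of $a$ gaps and $c$ sample points. Let $w_{(a,c)}(i)$ be the coefficient of $X^i$ in $X^c(1-X)^{-a}$, which counts the ways for such a bucket to have size $i$. If $(a_j,c_j)$ are the types of the balanced rule, the least worst-case probability of $\Delta_{\max}>\delta$ with $r$ reads is
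$$1-\binom nr^{-1}\sum_{\substack{n_1+\dots+n_k=n\\ \max_j|n_j-n/k|\le\delta}}\ \prod_{j=1}^k w_{(a_j,c_j)}(n_j).$$
The sum is one coefficient of a product of $k$ polynomials. So the least sufficient sample size can be computed in time polynomial in $n$.

**Example 1** *It matters that gaps and sample points are both counted as items. For $n=6$, $k=3$ and $r=4$, the balanced types are $(2,1),(1,2),(2,1)$, and the histogram is perfect with probability $4/15$. Using two fixed order statistics as the separators achieves at most $2/15$.*

### 3.2 From Error to Sample Size

Let $D(p\|q)$ be the binary relative entropy in nats. For $0<q<1$ and $f\ge q-1$, define
$$J(q,f)=(1+f)\,D\Big(\frac q{1+f}\,\Big\|\,q\Big)=(1+f-q)\ln\frac{1+f-q}{1-q}-(1+f)\ln(1+f).$$

**Definition 3** *For $0<f\le1$ and $0<\gamma<1$, let $L=\ln(2k/\gamma)$. The* threshold *$\rho=\rho(N)$ is the unique solution in $(0,N)$ of*
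$$\frac Nk\,J\Big(\frac\rho N,f\Big)=L.$$

**Lemma 1** *Let $f>0$.*

1. *$J(q,f)/q$ increases continuously in $q$, from $f-\ln(1+f)$ to $\infty$.*
2. *$J(q,f)$ increases in $f$, and $J(q,f)/f^2$ decreases in $f$. If $f\le1-q$, then $J(q,-f)\ge J(q,f)$.*
3. $\dfrac{qf^2}{2(1+f/3)(1+f/3-q)}\le J(q,f)\le\dfrac{qf^2}{2(1-q)}.$

*Consequently, with $\rho_0=\big(1/N+f^2/(2kL)\big)^{-1}$,*
$$\rho_0\le\rho\le(1+f/3)^2\rho_0\qquad\text{and}\qquad\rho\le\frac{kL}{f-\ln(1+f)}.\tag{2}$$

**Theorem 2** *Let $0<f\le1$, and let $r<n$ be a positive multiple of $k$. For $\mathrm{Balanced}(r)$,*
$$\Pr[\Delta_{\max}>fn/k]\le 2k\exp\Big(-\frac nk J\Big(\frac rn,f\Big)\Big).$$
*In particular, the probability is at most $\gamma$ if $r\ge\rho(n)$.*

### 3.3 What the Bounds Imply

**Example 2** *Take $\gamma=0.01$. The last column is obtained from (2) and rounded up to a multiple of $k$.*

| $n$ | $k$ | $f$ | Bound (1) | Theorem 2 |
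|---|---|---|---|---|
| $10^9$ | 500 | 0.2 | $1.30\times10^6$ | 326,000 |
| $10^9$ | 100 | 0.1 | $1.04\times10^6$ | 211,200 |
| $10^6$ | 500 | 0.1 | $3.82\times10^6$ | 571,500 |

*In the last row, (1) asks for more tuples than the table contains.*

### 3.4 Comparison with Earlier Bounds

For $f\le1$ we have $f-\ln(1+f)\ge f^2/3.26$. Hence $\rho+k\le4kL/f^2$, so Theorem 2 never asks for more than (1). The ratio of the two bounds is unbounded as $n$ grows.

Theorem 2 is a Chernoff calculation of a classical kind, and the order $k\log k/f^2$ was already known. What is new is that the underlying algorithm is exactly optimal, that the bound survives arbitrary correlation within blocks, and that its dependence on $N,k,f,\gamma$ is sharp. We turn to the last two points now.

## 4 Block-Level Sampling

Suppose the table occupies $N$ blocks of $b$ tuples each, so $n=Nb$, and one read returns a whole block. Record-level access is the case $b=1$.

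### 4.1 Using Every Tuple in a Block

Let $r=km$. The algorithm $\mathrm{Pooled}(r)$ reads $r$ blocks chosen uniformly without replacement, sorts all $rb$ values, and takes every $(mb)$-th value as a separator. Its bucket sizes depend on the layout, so the argument for Theorem 2 does not apply. Instead, we split the table into $b$ subtables, on each of which the sampled blocks induce a uniform record-level sample.

**Theorem 3** *Let $0<f\le1$, let $r<N$ be a positive multiple of $k$, and suppose that $\Lambda=(N/k)J(r/N,f)\ge8$. For every block size and every layout, $\mathrm{Pooled}(r)$ satisfies*
$$\Pr[\Delta_{\max}>fn/k]\le850\,(k\Lambda+1)\,e^{-\Lambda}.$$
*In particular, the probability is at most $\gamma$ if $r\ge\big(1+\frac{\ln L+9}{L}\big)\rho(N)$.*

### 4.2 A Matching Lower Bound

The hard tables behind Theorem 1 contain enormous integers. The next bound needs only values of $2\log_2 n$ bits.

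**Theorem 4** *For every $0<\varepsilon<1/4$ there is a $K$ with the following property. Let $k\ge K$, $N\ge Kk$, $b\ge1$, $0<f\le1$ and $0<\gamma\le1/2$. For every algorithm that reads at most $(1-3\varepsilon)\rho(N)$ blocks, there is a table with values in $\{1,\dots,n^2\}$ on which some bucket exceeds $(1+f)n/k$ with probability greater than $\gamma$.*

Let $r^*$ be the least bound on the number of block reads with which some algorithm achieves $\Delta_{\max}\le fn/k$ with probability at least $1-\gamma$ on every table.

**Corollary 1** *As $\min(k,N/k)\to\infty$,*
$$r^*=(1+o(1))\,\rho(N),$$
*uniformly over $b\ge1$, $0<\gamma\le1/2$ and $k/n\le f\le1$. The same holds if the values are restricted to $\{1,\dots,n^2\}$.*

For small $f$, this says that
$$\frac1{r^*}\sim\frac1N+\frac{f^2}{2k\ln(2k/\gamma)}.$$
For fixed $f$ and a sample that is a vanishing fraction of the table, it says that $r^*\sim k\ln(2k/\gamma)/(f-\ln(1+f))$.

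## 5 Tables with Duplicate Values

If values repeat, order the tuples by value and break ties by position. Theorems 2 and 3 then apply, with such pairs as separators. Suppose only the value part of each separator is stored. On the success event, at most $(1+f)n/k$ tuples lie strictly between consecutive separators, and at least $(1-f)n/k$ lie in the closed range between them. The lower bounds persist, since tables of distinct values are a special case.

## Appendix: Proofs

Besides the theorems of Ramsey and König and Doob's $L^p$ inequality, we use the following facts.

**(F1)** [7] Let $H$ count the marked objects among $x$ drawn without replacement from a population in which a fraction $q$ is marked. Then $e^{-xD(m/x\|q)}$ bounds $\Pr[H\le m]$ for $0\le m\le qx$, and it bounds $\Pr[H\ge m]$ for $qx\le m\le x$.

**(F2)** [8] The indicator vector of a uniform $r$-subset is *negatively associated* (NA). So is a uniform vector of nonnegative integers with a given sum, which is a Dirichlet compound multinomial. Applying one monotone function to every coordinate preserves NA. For nonnegative functions of disjoint sets of NA variables, all nondecreasing or all nonincreasing, the expectation of the product is at most the product of the expectations.

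**(F3)** [14] Let $X_1,\dots,X_h$ be NA and let $\psi$ be nondecreasing and convex. Then $\mathbb E\,\psi(\max_t\sum_{i\le t}X_i)$ is at most its value for independent variables with the same marginals.

**(F4)** [9, Ch. 10, Lemma 7] Let $B(x,i)=\binom xiq^i(1-q)^{x-i}$. For $0<i<x$,
$$\frac1{\sqrt{8i(1-i/x)}}\le B(x,i)\,e^{xD(i/x\|q)}\le\frac1{\sqrt{2\pi i(1-i/x)}}.$$

Throughout, $S_i$ denotes the rank of the $i$-th smallest point of a uniform $r$-sample, and $S_0=0$.

### A.1 Proof of Theorem 1

We first reduce to cut rules, and then show that the balanced rule is the best of them.

**Lemma 2** *For every algorithm reading at most $r$ tuples and every $\eta>0$, there are a set $V$ of $n$ integers and a distribution $\nu$ on cut rules with the following property. When $V$ is stored in uniformly random order, the law of the algorithm's bucket sizes is within total variation $\eta$ of the law obtained by applying a rule drawn from $\nu$ to an independent uniform $r$-sample.*

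*Proof.* By adding unused reads, assume that exactly $r$ distinct positions are read. For a set $R$ of $r$ integers, let $s(R)$ be the random output when the reads are answered by the elements of $R$ in random order. On a randomly ordered $V$, each new read returns a uniform unseen value. So the set $R$ of values read is a uniform $r$-subset of $V$, and given $R$ the output is distributed as $s(R)$.

For a set $Y=\{y_1<\dots<y_{2r+1}\}$ of positive integers, run the algorithm on $R=\{y_2,y_4,\dots,y_{2r}\}$ and put
$$\tau_j=|\{i:y_i\le s_j(R)\}|.$$
Then $\tau$ is a random cut rule. Call its law $\nu_Y$.

Partition the set of distributions on cut rules into finitely many classes of total variation diameter at most $\eta'=\eta/(k(2r+1)+1)$. By Ramsey's theorem there is a set $U=\{u_1<\dots<u_{2n+1}\}$ such that the laws $\nu_Y$, for $Y\subseteq U$, all lie in one class. Let $\nu$ be one of these laws, and let $V=\{u_2,u_4,\dots,u_{2n}\}$.

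Fix an $r$-subset $R$ of $V$. It splits $U\setminus R$ into $r+1$ nonempty pieces. Form $Y^-$ by adding to $R$ the least element of each piece, and $Y^+$ by adding the greatest. Compute the corresponding $\tau^-$ and $\tau^+$ from the same output $s(R)$. Then $\tau^-\ge\tau^+$ coordinatewise, and their laws are within $\eta'$ of each other. Therefore
$$\Pr[\tau^-\ne\tau^+]\le\mathbb E\sum_j(\tau_j^--\tau_j^+)\le k(2r+1)\eta'.$$
When $\tau^-=\tau^+$, no separator splits a piece, and the buckets are those of the cut rule $\tau^-$. For every $R$, the law of $\tau^-$ is within $\eta'$ of $\nu$. Adding the two errors gives $\eta$. ∎

The vector of gap sizes is uniform among nonnegative integer vectors with sum $n-r$, so it is exchangeable. Take any list of $k$ types $(a_j,c_j)$ with $\sum a_j\le r+1$. Define its *risk* as $\mathbb E\,\varphi(n_1,\dots,n_k)$, where $n_j$ is $c_j$ plus the total size of $a_j$ gaps, and different buckets use disjoint gaps. The risk depends only on the multiset of types.

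**Lemma 3** *Let $y,y',z$ be pairs of nonnegative integers with $y'\ge y$ coordinatewise. Replacing the two types $y'+z$ and $y$ by $y'$ and $y+z$ does not increase the risk.*

*Proof.* Regard the two buckets as made of three parts, of types $y'$, $y$ and $z$. Condition on all gap sizes outside the first two parts. This fixes the other buckets, the size $Z\ge0$ of the third part, and the total size of the first two. Among pairs $(\alpha,\beta)$ with this total, the first two parts have sizes $(\alpha,\beta)$ with probability proportional to $w_{y'}(\alpha)w_y(\beta)$.

The sequence $w_y$ is log-concave with no internal zeros, and $w_{y'}$ is the convolution of $w_y$ with $w_{y'-y}$. So for $\alpha>\beta$,
$$w_{y'}(\alpha)w_y(\beta)-w_{y'}(\beta)w_y(\alpha)=\sum_{i\ge0}w_{y'-y}(i)\big[w_y(\alpha-i)w_y(\beta)-w_y(\beta-i)w_y(\alpha)\big]\ge0 .$$
Thus $(\alpha,\beta)$ is at least as likely as $(\beta,\alpha)$.

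On the outcome $(\alpha,\beta)$, the replacement lowers $\varphi$ by
$$\varphi(\alpha+Z,\beta,\dots)-\varphi(\alpha,\beta+Z,\dots),$$
which is nonnegative because $|\alpha-\beta+Z|\ge|\alpha-\beta-Z|$. By symmetry, on the outcome $(\beta,\alpha)$ it raises $\varphi$ by the same amount. When $\alpha=\beta$ it changes nothing. Summing over outcomes proves the lemma. ∎

*Proof of Theorem 1.* The function $\varphi$ is bounded on the finitely many possible size vectors. By Lemma 2 with $\eta\to0$, it suffices to show that no cut rule has smaller risk than the balanced rule.

Put $\ell_j=a_j+c_j$ and $d_j=a_j-c_j$. The types of a cut rule satisfy
$$|d_j|\le1,\qquad\sum_jd_j=1,\qquad\sum_j\ell_j=2r+1.\tag{3}$$
Consider any list that satisfies (3) and has two lengths $\ell_j$ differing by at least 2.

We claim that some pair has $\ell_i\ge\ell_j+2$ and $d_id_j\le0$. Try a longest type and a shortest type. If they do not qualify, their $d$-values are equal and nonzero. Since $\sum d_j=1$, a third type has the opposite $d$-value. All three lengths are odd, so the third differs by at least 2 from one of the other two. This proves the claim.

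If $d_i\ge0\ge d_j$, move $z=(1,0)$ from type $i$ to type $j$. Otherwise $d_i\le0\le d_j$, and we move $z=(0,1)$. The move preserves (3). What remains of type $i$ has length at least $\ell_j+1$, so both its coordinates are at least $\lceil\ell_j/2\rceil$. It therefore dominates the old type $j$, and by Lemma 3 the risk does not increase.

Each move decreases $\sum\ell_j^2$, so we reach a list whose lengths differ by at most 1. Such a list is unique up to order. Indeed, its lengths are determined by their sum, and an even length determines its type. The odd lengths are all equal, and $\sum d_j=1$ determines how many of them have $d_j=1$. The balanced rule has such a list, so its risk is minimal. ∎

### A.2 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Both $J$ and $\partial_fJ$ vanish at $f=0$, and $\partial_f^2J=q/((1+f)(1+f-q))$. Hence
$$J(q,f)=qf^2\int_0^1\frac{1-v}{(1+fv)(1+fv-q)}\,dv .$$
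Parts 1 and 2 and the upper bound in part 3 follow from this formula and the positivity of $\partial_f^2J$. The lower bound in part 3 is Jensen's inequality for the convex function $u\mapsto1/((1+u)(1+u-q))$ and the density $2(1-v)$, whose mean is $1/3$. Substituting parts 1 and 3 into Definition 3 gives (2). ∎

*Proof of Theorem 2.* Put $m=r/k$, $q=r/n$ and $\mu=n/k$. Each bucket size is distributed as $S_m$ or as $S_{m+1}-1\ge S_m$. Let $H_x$ count the sampled ranks among $1,\dots,x$. Then
$$\Pr[n_j\ge x]\le\Pr[H_x\le m],\qquad\Pr[n_j\le x]\le\Pr[H_x\ge m].$$
Use $x=\lceil(1+f)\mu\rceil$ in the first inequality and $x=\lfloor(1-f)\mu\rfloor$ in the second, whose right side is zero if $x<m$. Write $x=(1+g)\mu$, so that $|g|\ge f$. By (F1) and Lemma 1(2), each probability is at most $e^{-\mu J(q,g)}\le e^{-\mu J(q,f)}$. A union bound over the $2k$ events completes the proof. ∎

### A.3 Proof of Theorem 3

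Put $m=r/k$, $q=r/N$, $\mu=N/k$ and $J=J(q,f)$. Thus $m=q\mu$ and $\Lambda=\mu J$.

**Step 1: Splitting the table.** Cut the sorted table into $N$ consecutive *groups* of $b$ values. Form a bipartite multigraph on blocks and groups, with one edge for each tuple. It is $b$-regular, so by König's theorem it is a union of $b$ disjoint perfect matchings $T_1,\dots,T_b$. Each $T_l$ has one tuple in every block and one in every group. Hence the groups whose $T_l$-tuple is read form a uniform $r$-subset of $\{1,\dots,N\}$.

A *window* is a set of $x$ consecutive values of the sorted table. It consists of whole groups and at most two partial groups. So it meets $T_l$ in the tuples of a range of groups $(u,v]$ with
$$|v-u-x/b|<2.\tag{4}$$

**Step 2: Exponential weights.** Define
$$\theta=\partial_fJ=\ln\frac{1+f-q}{(1+f)(1-q)}>0,$$
and for $s=\pm\theta$ define
$$\Gamma(s)=\frac{qe^s}{1-(1-q)e^s},\qquad\kappa(s)=q\ln\Gamma(s)-s=q\sum_{i\ge1}\frac{(1-q)^i}{i}\,(e^{is}-1-is).$$
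We have $\Gamma(\theta)=(1+f)e^\theta$, which gives $\theta f-\kappa(\theta)=J$. Since $J/f^2$ decreases in $f$, we also have $\theta f\le2J$. Together with the series for $\kappa$, this yields
$$0\le\kappa(-\theta)\le\kappa(\theta)\le J.\tag{5}$$
For a set $W$ of tuples, let
$$\Psi_s(W)=s|W|-\ln\Gamma(s)\cdot(\text{number of tuples of $W$ that are read}).$$

Every bucket contains exactly $mb$ tuples that are read. A bucket larger than $(1+f)n/k$ contains a window $W$ of size $x_+=\lceil(1+f)n/k\rceil$. Since $\ln\Gamma(\theta)>0$, this window has
$$\Psi_\theta(W)/b\ge\theta(1+f)\mu-m\ln\Gamma(\theta)=\Lambda.$$
A bucket smaller than $(1-f)n/k$ lies in a window $W$ of size $x_-=\lfloor(1-f)n/k\rfloor$. Since $\ln\Gamma(-\theta)<0$, this window has
$$\Psi_{-\theta}(W)/b\ge\mu(\theta f-\kappa(-\theta))\ge\Lambda .$$

Fix a sign, with its $s$ and $x$. Let $\xi$ be the indicator vector of a uniform $r$-subset of $\{1,\dots,N\}$, and put
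$$Y_i=e^s\,\Gamma(s)^{-\xi_i},\qquad Z_s=\max_{(u,v]\text{ satisfying (4)}}\ \prod_{u<i\le v}Y_i .$$
By convexity,
$$e^{\Psi_s(W)/b}\le\frac1b\sum_{l=1}^b e^{\Psi_s(W\cap T_l)}.$$
By Step 1, the $l$-th term is bounded, for all windows of size $x$ at once, by a random variable distributed as $Z_s$. Markov's inequality now gives
$$\Pr[\Delta_{\max}>fn/k]\le e^{-\Lambda}\,(\mathbb EZ_\theta+\mathbb EZ_{-\theta}).\tag{6}$$

**Step 3: A maximal inequality.** The $Y_i$ are NA, with $\mathbb EY_i=1$ and $\mathbb E\ln Y_i=-\kappa(s)$. Let $h=\lceil1/J\rceil$. Given a sequence of at most $h-1$ distinct $Y_i$, let $A$ be the largest product of an initial segment, the empty product included. We claim that
$$\mathbb EA\le e^2.\tag{7}$$
By (F3) we may assume that the $Y_i$ are independent. The partial sums $M_t$ of $\ln Y_i+\kappa(s)$ then form a martingale, and $A\le\max_te^{M_t}$. By (5), $\mathbb Ee^{M_t}\le e^{(h-1)J}\le e$. Apply Doob's $L^p$ inequality to the submartingale $e^{M_t/p}$ and let $p\to\infty$. Since $(p/(p-1))^p\to e$, this gives (7).

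Consider first the ranges for which $[u,v]$ contains a multiple of $h$. Let $u'$ be the least such multiple and $v'$ the greatest. For fixed $(u',v')$, the product over $(u,v]$ is at most
$$A'\cdot\prod_{u'<i\le v'}Y_i\cdot A'',$$
where $A'$ and $A''$ are maxima as in (7), running left from $u'$ and right from $v'+1$. The three factors use disjoint variables, so by (F2) the expectation is at most $e^4$.

There are at most $N/h+1\le k\Lambda+1$ choices of $u'$. Given $u'$, condition (4) confines $v$ to $h+3$ consecutive integers, which leaves at most four choices of $v'$. These ranges therefore contribute at most $4e^4(k\Lambda+1)$ for each sign.

Now suppose that $[u,v]$ contains no multiple of $h$. Then $h\ge2$, so $J<1$. We must also have $s=-\theta$ and $f>1/2$. Otherwise $x/b\ge\mu/2-1$, and $\mu\ge8/J$ would give
$$v-u>4/J-3>1/J>h-1.$$
Extend the range leftward to the preceding multiple of $h$. Each $Y_i$ is at least $e^{-\theta}$, and $\theta(h-1)\le\theta/J\le2/f\le4$. So the original product is at most $e^4$ times the extended one. By (7), these ranges contribute at most $e^6(k\Lambda+1)$.

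Since $8e^4+e^6<850$, inequality (6) gives the stated bound.

Finally, if $r\ge(1+(\ln L+9)/L)\rho$, then Lemma 1(1) gives $\Lambda\ge L+\ln L+9$. The bound decreases in $\Lambda$ and $L\ge\ln4$, so it is at most $425e^{-9}\gamma\,(L+\ln L+10)/L<\gamma$. ∎

### A.4 Proofs of Theorem 4 and Corollary 1

We need a lower tail estimate that tolerates the loss of a few sample points.

**Lemma 4** *Fix $\varepsilon,C>0$. Sample $r$ of $N$ ranks, with $q=r/N\le1-\varepsilon$. Put $\lambda=r/k$, $\mu=N/k$ and $\Lambda=\mu J(q,f)$, where $0<f\le1$. If $k$ and $\lambda$ are large enough and the integer $m$ satisfies $\lambda-C\sqrt\lambda\le m\le\lambda$, then*
$$\Pr[S_m>(1+f)\mu]\ge\exp\big(-\Lambda-O(1+\sqrt\Lambda+\Lambda/k)\big).$$
*Both "large enough" and the implied constant depend only on $\varepsilon$ and $C$.*

*Proof.* Let $x$ be one of the $\lceil\sqrt\lambda/q\rceil$ smallest integers exceeding $(1+f)\mu$, and put $g=qx/m-1$. For large $k$ and $\lambda$,
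$$m\ge\lambda/2,\qquad x\le4\mu\le\varepsilon N/2,\qquad f\le g\le f+O(1/\sqrt\lambda).$$
In particular $0<m<x$ and $q\le(r-m)/(N-x)<1$. We have
$$\Pr[S_m=x]=\frac{\binom{x-1}{m-1}\binom{N-x}{r-m}}{\binom Nr}=\frac mx\cdot\frac{B(x,m)\,B(N-x,r-m)}{B(N,r)} .$$
By (F4), this is at least
$$\frac mx\cdot\frac{\sqrt{\pi/4}}{\sqrt{8m}}\;e^{-F_1-F_2}\ \ge\ \frac q{20\sqrt\lambda}\,e^{-F_1-F_2},$$
where $F_1=xD(m/x\|q)$ and $F_2=(N-x)D\big(\frac{r-m}{N-x}\big\|q\big)$.

Lemma 1 gives $\lambda f^2/4\le\Lambda\le\lambda f^2/(2\varepsilon)$. Using Lemma 1(2),
$$F_1=\frac mqJ(q,g)\le\frac{\Lambda g^2}{f^2}=\Big(\sqrt\Lambda+(g-f)\frac{\sqrt\Lambda}f\Big)^2\le\big(\sqrt\Lambda+O(1)\big)^2 .$$
Using $D(p\|q)\le(p-q)^2/(q(1-q))$,
$$F_2\le\frac{g^2m^2}{(N-x)q(1-q)}\le\frac{2g^2\lambda}{\varepsilon k}=O\Big(\frac{\Lambda+1}k\Big).$$
Summing over the chosen values of $x$ proves the lemma. ∎

*Proof of Theorem 4.* Put $r=\lfloor(1-\varepsilon)\rho\rfloor$, $M=\lceil\varepsilon\rho\rceil$, $\lambda=r/k$ and $\mu=N/k$. By (2),
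$$\rho/k\ge\tfrac12\min(N/k,2L),\tag{8}$$
so $\lambda\to\infty$ as $K\to\infty$. For large $K$ we have $(1-3\varepsilon)\rho+M\le r<N$ and $M+1\ge\varepsilon(r+1)$.

**The random table.** Give the blocks *hidden ranks* by a uniform permutation of $\{1,\dots,N\}$. Call blocks $1,\dots,M$ the *dividers*. The *cell* of block $i$ is the number $c\in\{0,\dots,M\}$ of dividers with smaller hidden rank. Fill block $i$ with the values
$$cn+(i-1)b+1,\ \dots,\ cn+ib .$$
All values are distinct and at most $n^2$. Those of cell $c$ lie in $(cn,(c+1)n]$.

**What the algorithm learns.** Let the algorithm read the dividers first, and add unused reads so that exactly $r$ distinct blocks are read. Their hidden ranks, in order of reading, form a uniform sequence of $r$ distinct ranks, independent of the algorithm's coins. Everything the algorithm sees is determined by its coins and the relative order of this sequence. The relative order is uniform and is independent of the underlying set of ranks. So, conditioned on the coins and the relative order, the separators are fixed while the set of ranks $S_1<\dots<S_r$ is still uniform.

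**Most of the sample lies in unsplit cells.** For $1\le i\le r$, let *segment* $i$ consist of the blocks with hidden rank in $(S_{i-1},S_i]$. A segment is one gap together with one sample point. It lies within a single cell, which is determined by the relative order.

Let $o_c$ be the number of segments in cell $c$. Then $(o_0,\dots,o_{M-1},o_M+1)$ is a uniform composition of $r+1$ into $M+1$ positive parts. Each part $X$ satisfies
$$\mathbb E[X(X+1)]=\frac{2(r+1)(r+2)}{(M+1)(M+2)}\le\frac{2(r+1)^2}{(M+1)^2}.$$
Hence $\mathbb E\sum o_c^2\le4r/\varepsilon$. With probability at least $3/4$, the relative order is such that $\sum o_c^2\le16r/\varepsilon$. Fix such an order, and fix the coins.

Fewer than $k$ cells have a separator in their value range. By the Cauchy–Schwarz inequality, these cells hold at most $4k\sqrt{\lambda/\varepsilon}$ segments. Every other segment lies inside one bucket. So the buckets contain fixed disjoint collections of $m_1,\dots,m_k$ whole segments, where
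$$\sum_jm_j\ge km,\qquad m=\big\lfloor\lambda-4\sqrt{\lambda/\varepsilon}\big\rfloor .$$

**Some bucket overflows.** Measure sizes in blocks, and let $\varphi$ indicate that the largest size exceeds $(1+f)\mu$. This function is Schur-convex and nondecreasing. The conditional probability of an overflow is at least the risk of the list of types $(m_j,m_j)$.

While some $m_j<m$, there is some $m_i>m$, and Lemma 3 lets us move $z=(1,1)$ from $i$ to $j$ without increasing the risk. Afterwards, discard any surplus. The risk is thus at least that of the list with every $m_j=m$. By (F2) applied to the gaps, that risk is at least
$$1-(1-p)^k\ge1-e^{-kp},\qquad\text{where }p=\Pr[S_m>(1+f)\mu].$$

Lemma 1(1) gives $\mu J(r/N,f)\le(1-\varepsilon)L$, and $L\ge\ln K$. So for large $K$, Lemma 4 gives $p\ge e^{-(1-\varepsilon/2)L}$. It follows that
$$kp\ge\frac\gamma2\,e^{\varepsilon L/2}\ge3\gamma .$$
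On the random table, an overflow therefore has probability at least $\frac34(1-e^{-3\gamma})$, which exceeds $\gamma$ for $0<\gamma\le1/2$. The same is then true on some fixed table. ∎

*Proof of Corollary 1.* The lower bound is Theorem 4. For the upper bound, let $r$ be the least multiple of $k$ that is at least $(1+(\ln L+9)/L)\rho$. By (8), $r=(1+o(1))\rho$. If $r<N$, apply Theorem 3. Otherwise read all $N\le r$ blocks and divide the table as evenly as possible, which gives $\Delta_{\max}<1\le fn/k$. ∎
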